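# On the Unavoidable Impact of Differential Privacy on Individual Decisions in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private model may reject an individual whom its non-private counterpart accepts. Known bounds on this disagreement concern specific mechanisms and depend on the margins of the non-private model. We determine how much disagreement privacy forces on *every* accurate mechanism. For a class of $2^{O(d)}$ classifiers with VC dimension $d$, learning with excess error $\alpha$, $(\varepsilon,\delta)$-privacy, and disagreement probability $\rho$ for each individual takes
$$\Theta\left(\frac{d}{\alpha^2}+\frac{d}{\alpha\rho\varepsilon}+\frac{1}{\alpha\rho^2\varepsilon^2}\right)$$
examples, up to a factor $\sqrt{\log(1/\delta)}$ in the second term. For every non-trivial class of finite Littlestone dimension and every large sample size $n$, the optimal disagreement is $\Theta(1/(\varepsilon\sqrt{\alpha n}))$, with constants that do not depend on the class. The same rate governs the impact of privacy on group fairness. If the released model must be linear in $p$ features, an additional factor $\sqrt{\log p}$ is necessary, and this factor is tight for polynomially large samples.

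## 1 Introduction

Models that decide on loans or medical care are expected to protect their training data and to treat people fairly. Differential privacy, the standard formalization of the first requirement, is obtained by randomizing the training process. Some decisions then depend on the coins of the mechanism: with the same data, another run would have decided differently. This is a concern for each affected individual, and it becomes a concern for group fairness when these individuals belong to the same group.

Emelianov and Perrot (2024) quantify this effect for linear classifiers whose weights $\theta$ receive Gaussian noise of scale $\sigma$. They show that the decision on $x$ changes with probability $\Phi(-|\theta^\top x|/(\sigma\|x\|_2))$, and they derive group fairness bounds in which the dimension does not appear. Since $\sigma$ typically scales as $1/(n\varepsilon)$, this suggests that the impact of privacy vanishes quickly, whatever the size of the model. However, these bounds are informative only if the non-private model has few small margins, and they cover one mechanism for one family of models.

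This leaves three questions open. Is disagreement a defect of particular mechanisms, or a consequence of privacy itself? How small can it be made without assumptions on the margins? Can it be dimension-free for arbitrary models?

**Contributions.** We answer these questions by optimizing over all private mechanisms and all non-private counterparts.

In Section 3, we prove nearly matching bounds on the number of examples needed for accuracy, privacy and small disagreement together. No accurate mechanism has disagreement of smaller order than $1/(\varepsilon\sqrt{\alpha n})$ on all distributions. Conversely, a black-box transformation attains this rate for every individual, with no margin assumption. The complexity of the class only enters through terms of lower order.

In Section 4, we show that linear models cannot attain this rate. Every accurate private mechanism that outputs a linear classifier loses a factor $\sqrt{\log p}$, and we give a mechanism that matches this bound.

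In Section 5, we deduce the optimal worst-case impact of privacy on group fairness. In Section 6, we obtain a margin-free variant of output perturbation, as well as mechanisms that ignore the order of the data.

### Related Works

**Private training produces arbitrary decisions.** Kulynych et al. (2023) study the probability that two runs of a private mechanism disagree on an individual. They compute it for output perturbation and measure it for objective perturbation and DP-SGD. Ensembles are a known way to reduce such variability (Long et al., 2023), but a majority vote remains unstable on individuals for whom the vote is tied. To our knowledge, the optimal trade-off over all private mechanisms was not known.

**Privacy has a bounded impact when margins are large.** Mangold et al. (2023) bound the change in group fairness through the margins of the non-private model, with a factor $\sqrt p$. Emelianov and Perrot (2024) remove this factor for linear models. Both works take the non-private model as given. We choose it jointly with the private mechanism. This makes our lower bounds stronger, and it is what allows our upper bounds to dispense with margins.

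**Privacy can conflict with fairness.** Bagdasaryan et al. (2019) observe that private training can harm small groups disproportionately, and Sanyal et al. (2022) prove such an effect for long-tailed data. Jagielski et al. (2019) and Xue and Yu (2026) design private learners under fairness constraints. These works concern the fairness level of a model, whereas we study the decisions that privacy changes.

**Replicability asks the reverse question.** A replicable learner (Impagliazzo et al., 2022) keeps its coins and resamples its data. We keep the data and resample the coins, a requirement that is trivial without privacy. We borrow three ideas from this literature:

- finding an undecided distribution by continuity (Impagliazzo et al., 2022);
- its extension by fixed-point theorems (Chase et al., 2023; Dixon et al., 2023);
- rounding an average of classifiers at one random threshold (Hopkins et al., 2025).

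In our setting there is no shared randomness. The threshold must itself be extracted privately from the data, and the cost of this extraction determines the optimal rate.

## 2 Setting and Notations

An example is a triple $z=(x,s,y)$ made of features $x\in\mathcal X$, a sensitive attribute $s$, and a label $y\in\{-1,1\}$. The dataset $D$ is a sequence of $n$ independent examples drawn from a distribution $\mathcal D$. A classifier is a map $h:\mathcal X\to\{-1,1\}$, and $\operatorname{err}(h)=\mathbf P_{\mathcal D}[h(X)\ne Y]$. We write $\pi(\mathcal D)$ for the probability of the less frequent label. The letters $c,C$ denote positive universal constants that may change from line to line. All maps are assumed measurable.

We study *pairs* made of a deterministic mechanism $\mathcal M$ and a randomized mechanism $\mathcal M^{\rm priv}$. Their outputs on the same dataset are denoted by $h$ and $h^{\rm priv}$.

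**Privacy.** A pair is $(\varepsilon,\delta)$-private if, for all datasets $D,D'$ that differ in one example and all events $\mathcal E$,
$$\mathbf P[\mathcal M^{\rm priv}(D)\in\mathcal E]\le e^\varepsilon\,\mathbf P[\mathcal M^{\rm priv}(D')\in\mathcal E]+\delta .$$
We assume $0<\varepsilon\le1$ throughout. For $\delta>0$, we set $\kappa=\sqrt{\log(e+\varepsilon/\delta)}$.

**Accuracy.** A pair, or its private mechanism, is $\alpha$-accurate for a class $\mathcal H$ if, for every $\mathcal D$,
$$\mathbf E\operatorname{err}(h^{\rm priv})\le\inf_{g\in\mathcal H}\operatorname{err}(g)+\alpha .$$
Unless stated otherwise, the outputs need not belong to $\mathcal H$.

**Disagreement.** A pair has disagreement $\rho$ if, for every $\mathcal D$ and every $x\in\mathcal X$,
$$\mathbf P[h^{\rm priv}(x)\ne h(x)]\le\rho ,$$
where the probability is over the dataset and the coins. If the pair is also $\alpha$-accurate, then $h$ has expected excess error at most $\alpha+\rho$. We denote by $n^*(\mathcal H)$ the smallest $n$ for which an $(\varepsilon,\delta)$-private, $\alpha$-accurate pair with disagreement $\rho$ exists.

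This notion also captures the disagreement between two private runs. Let $F=\mathbf P[h^{\rm priv}(x)=1\mid D]$. Two runs disagree with probability $2F(1-F)$, and the best choice of $h(x)$ disagrees with $h^{\rm priv}(x)$ with probability $\min(F,1-F)$. These quantities are within a factor two of each other, so our bounds also apply to the predictive multiplicity studied by Kulynych et al. (2023).

**Group fairness.** Following Mangold et al. (2023), we consider measures of the form
$$\mathcal F_k(h)=C_k^0+\sum_{k'=1}^K C_k^{k'}\,\mathbf P_{\mathcal D_{k'}}[h(X)=Y],$$
where $\mathcal D_{k'}$ is the distribution of a subgroup and the coefficients do not depend on $h$. One example is the demographic parity gap
$$\Gamma(h)=\mathbf P[h(X)=1\mid S=1]-\mathbf P[h(X)=1\mid S=0],$$
for which $\sum_{k'\ge1}|C_k^{k'}|=2$.

## 3 Disagreement of Arbitrary Private Models

We begin with a lower bound that places no restriction on the mechanisms or on the form of their outputs. All proofs are in Appendix A.

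**Theorem 3.1 (Unavoidable disagreement).** *Let $\mathcal H$ have VC dimension $d\ge2$, and let $\alpha,\rho\le c$ and $\delta\le\varepsilon/20$. Then*
$$n^*(\mathcal H)\ge c\left(\frac d{\alpha^2}+\frac d{\alpha\rho\varepsilon}+\frac1{\alpha\rho^2\varepsilon^2}\right).$$

The first term is the usual cost of learning. The second is the usual cost of privacy, divided by $\rho$. The third states that $\rho$ cannot decrease faster than $1/(\varepsilon\sqrt{\alpha n})$.

The proof of the third term uses accuracy on only two noiseless distributions, each supported on two points. It therefore also applies to methods that minimize a surrogate loss. Between these two distributions lies one on which the learner is undecided. Privacy forbids a sharp transition between the two decisions, and isoperimetry shows that the dataset falls in the transition region with probability of order at least $1/(\varepsilon\sqrt{\alpha n})$.

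One might expect this term to grow with $d$. With $d$ equally likely points and uniformly random labels, a noisy majority vote at each point has disagreement of order $\min(1,\sqrt{d/n}/\varepsilon)$. The next theorem shows that this dependence is avoidable.

**Theorem 3.2 (Black-box transformation).** *Let $\alpha,\rho\le1/4$, $\delta>0$ and $k=\lceil\rho^{-2}\rceil$. Let $\mathcal B$ be a mechanism on $n_0$ examples that is $\alpha$-accurate for $\mathcal H$ and $\big(\frac{\varepsilon}{4\kappa\sqrt k},\frac\delta{2k}\big)$-private. Then there is an $(\varepsilon,\delta)$-private, $4\alpha$-accurate pair with disagreement $\rho$ that uses at most*
$$n_0+C\left(\frac1{\alpha^2}+\frac1{\alpha\rho^2\varepsilon^2}\right)$$
*examples.*

The private mechanism runs $\mathcal B$ $k$ times and accepts $x$ when the fraction of positive votes is at least a threshold $\tau$. The threshold is computed privately from held-out labels. Over the draw of the data and the coins it is exactly uniform, which preserves accuracy and makes near-ties rare for every individual. Given the data it is almost determined, which makes the decisions reproducible. One threshold serves all individuals, so its cost does not depend on $\mathcal H$.

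Combining the two theorems gives our main result.

**Corollary 3.3 (Optimal disagreement).** *Assume the conditions of Theorem 3.1 and $\delta>0$.*

1. *If $\mathcal H$ is finite, then*
$$n^*(\mathcal H)\le C\left(\frac{\log|\mathcal H|}{\alpha^2}+\frac{\kappa\log|\mathcal H|}{\alpha\rho\varepsilon}+\frac1{\alpha\rho^2\varepsilon^2}\right).$$
*When $\log|\mathcal H|=O(d)$, this matches Theorem 3.1 up to the factor $\kappa$ in the second term.*

2. *If $\mathcal H$ has finite Littlestone dimension, then for all $\rho$ below a threshold depending on $\mathcal H,\alpha,\varepsilon,\delta$,*
$$\frac{c}{\alpha\rho^2\varepsilon^2}\le n^*(\mathcal H)\le\frac{C}{\alpha\rho^2\varepsilon^2}.$$

Finite Littlestone dimension characterizes private learnability (Alon et al., 2022). Hence all privately learnable classes with $d\ge2$ have the same optimal disagreement $\Theta(1/(\varepsilon\sqrt{\alpha n}))$ for large $n$.

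The model that attains this rate is a vote of many classifiers. We next ask what happens when a single linear classifier must be released.

## 4 Disagreement of Linear Private Models

Let $\mathcal X_p=\{-2p,\dots,2p\}^p$. A linear classifier accepts $x$ if and only if $\theta^\top x\ge b$. Among linear classifiers are the *stumps* $g_1,\dots,g_p$, where $g_j$ accepts $x$ if and only if $x_j\ge1$.

**Theorem 4.1 (Linear models are not dimension-free).** *Let $p\ge C$, $\alpha\le1/256$ and $\delta\le\min(1/10,n^{-1/2})$. Consider an $(\varepsilon,\delta)$-private pair on $\mathcal X_p$ that is $\alpha$-accurate for the stumps and such that $h^{\rm priv}$ is always linear. There is a distribution with $\mathbf P[Y=-1]=128\alpha$ under which a fresh example $(X,Y)$ satisfies*
$$\mathbf P[h^{\rm priv}(X)\ne h(X)\mid Y=-1]\ge c\min\left(1,\ \frac1\varepsilon\sqrt{\frac{\log p}{\alpha n}}\right).$$

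The proof builds distributions on which every accurate linear classifier is close to a single stump. A fixed-point argument then finds a distribution on which the learner hesitates between order $p$ stumps. The factor $\sqrt{\log p}$ arises because a partition of the datasets into that many small parts has a larger boundary than a partition into two.

The next theorem gives the converse. It holds under pure privacy, and the two mechanisms usually return the very same model.

**Theorem 4.2.** *Let $\mathcal X$ be finite, let $\mathcal H$ contain the two constant classifiers, and let $\alpha,\rho\le1/4$. If*
$$n\ge C\left(\frac{\log|\mathcal H|}{\alpha^2}+\frac{\log|\mathcal H|}{\alpha\rho\varepsilon}+\frac{\log\big(n\log(4|\mathcal X|)\big)}{\alpha\rho^2\varepsilon^2}\right),$$
*then there is an $(\varepsilon,0)$-private, $\alpha$-accurate pair with outputs in $\mathcal H$ such that $\mathbf P[h^{\rm priv}\ne h]\le\rho$ for every $\mathcal D$.*

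For linear classifiers on $\mathcal X_p$, Sauer's lemma gives $\log|\mathcal H|=O(p^2\log p)$. Fix a small $\alpha$ and $\varepsilon$, let $\delta=1/n^2$, and take $p$ large with $p^5\le n\le p^{O(1)}$. The optimal disagreement is then
$$\Theta\left(\frac1\varepsilon\sqrt{\frac{\log p}{\alpha n}}\right)\ \text{ for linear outputs},\qquad\Theta\left(\frac1{\varepsilon\sqrt{\alpha n}}\right)\ \text{ for arbitrary outputs}.$$
For the class of stumps, Theorem 4.1 also shows that requiring outputs in $\mathcal H$ can cost a factor $\sqrt{\log|\mathcal H|}$.

Disagreement does not always change group fairness, since changes within a group may cancel. The next section shows that, in the worst case, they do not.

## 5 Group Fairness of Private Models

Our upper bounds hold for each individual, so they transfer to every group regardless of its size.

**Theorem 5.1 (Optimal impact on group fairness).**

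1. *A pair with disagreement $\rho$ satisfies, for every distribution and every measure $\mathcal F_k$,*
$$\mathbf E\,|\mathcal F_k(h^{\rm priv})-\mathcal F_k(h)|\le\rho\sum_{k'=1}^K|C_k^{k'}| .$$

2. *Let $\alpha\le1/40$ and $\delta\le\varepsilon/20$. Consider an $(\varepsilon,\delta)$-private pair that is $\alpha$-accurate for a class of VC dimension at least two. There is a distribution under which, with probability at least $c\min(1,1/(\varepsilon\sqrt{\alpha n}))$, one of $h$ and $h^{\rm priv}$ has $\Gamma=0$ while the other has $|\Gamma|=1$.*

Together with Corollary 3.3, this shows that the optimal worst-case expected change in demographic parity is $\Theta(1/(\varepsilon\sqrt{\alpha n}))$ for large $n$. It also limits high-probability statements. A distribution-free bound on the change in fairness is either trivial or fails with probability at least of this order. Stronger guarantees must therefore depend on the distribution or on the trained model, as those based on angular margins do.

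We now show that the idea of a data-dependent threshold is useful beyond the constructions above.

## 6 Using the Bounds in Various Settings

The mechanisms of Sections 3 and 4 use the positions of the labels in the dataset. Here we only use the number $N$ of positive labels. For an integer $w\ge1$, define the triangle wave
$$T_w(u)=\operatorname{dist}(u,2w\mathbb Z)/w\in[0,1].$$
Let $L$ be an independent Laplace variable of scale $2/\varepsilon$.

### 6.1 Output Perturbation Without Margins

Let $\theta(D)$ be any learner of $\ell_2$-sensitivity $\Delta$. Let $\xi\sim\mathcal N(0,\mathbf I_p)$, and choose $\sigma$ so that $\theta+\sigma\xi$ is $(\varepsilon/2,\delta)$-private.

**Proposition 6.1.** *For $a\ge2\Delta w$, the pair*
$$h(x)=\operatorname{sign}\big(\theta^\top x-aT_w(N)\big),\qquad h^{\rm priv}(x)=\operatorname{sign}\big((\theta+\sigma\xi)^\top x-aT_w(N+L)\big)$$
*is $(\varepsilon,\delta)$-private. If $w\le\sqrt{n\pi(\mathcal D)}$ and $\|x\|_2\le1$, then*
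$$\mathbf P[h^{\rm priv}(x)\ne h(x)]\le C\left(\frac\sigma a+\frac1{\varepsilon w}\right).$$

Suppose that $\Delta=O(1/n)$, as for regularized logistic regression, and that both labels have constant probability. Take $w$ of order $\sqrt n$ and $a=w\max(2\Delta,\varepsilon\sigma)$. The intercept then moves by $O(\sqrt{\log(1/\delta)/n})$, and every individual has disagreement $O(1/(\varepsilon\sqrt n))$, whatever the margins and the dimension. This is consistent with Theorem 4.1, because such a learner need not compete with the best stump in classification error on all distributions.

### 6.2 Mechanisms That Ignore the Order of the Data

The class-independent rate survives if both mechanisms must be invariant under permutations of the dataset. In our construction, only the dependence on $\alpha$ is worse.

**Proposition 6.2.** *Let $\mathcal H$ have finite Littlestone dimension, $\alpha\le1/4$ and $\delta>0$. For all sufficiently large $n$, there is a permutation-invariant, $(\varepsilon,\delta)$-private, $\alpha$-accurate pair with disagreement $C/(\alpha^{3/2}\varepsilon\sqrt n)$.*

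## 7 Conclusion and Discussion

Every accurate private learner leaves some decisions to its coins. In the worst case, this happens with probability of order $1/(\varepsilon\sqrt{\alpha n})$, far above the usual noise scale $1/(n\varepsilon)$. This rate is attainable for every privately learnable class, without margin assumptions and with constants independent of the class. Releasing a linear model costs a further factor $\sqrt{\log p}$.

**Limitations and perspectives.** Three gaps remain: the factor $\kappa$, the difference between $d$ and $\log|\mathcal H|$ in the lower-order terms, and the term $\log n$ in Theorem 4.2. The mechanism of Theorem 4.2 is not efficient. Our lower bounds are worst-case, and distributions with large margins allow much smaller disagreement. Finally, our upper bounds choose the non-private counterpart, and they control the influence of the coins but not that of the sample. Finding the private mechanism that best follows a prescribed learner is a natural next question.

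## Appendix A: Proofs

We use the following known facts.

- **(F1)** Sampling with probability proportional to $\exp(\varepsilon\cdot\text{score}/2)$ is $(\varepsilon,0)$-private if the score has sensitivity one (McSherry and Talwar, 2007). It gives an $\alpha$-accurate learner for a finite class from $C\log|\mathcal H|\,(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ examples (Kasiviswanathan et al., 2011).
- **(F2)** For $\delta'\in(0,1]$, $k$ runs of an $(\varepsilon_0,\delta_0)$-private mechanism are $(\varepsilon',k\delta_0+\delta')$-private, with $\varepsilon'=k\varepsilon_0^2/2+\varepsilon_0\sqrt{2k\log(e+\sqrt k\varepsilon_0/\delta')}$ (Kairouz et al., 2015).
- **(F3)** Running a $(1,\delta_0)$-private mechanism on $m$ of the $n$ examples, drawn without replacement, is $(2m/n,\delta_0)$-private (Balle et al., 2018).
- **(F4)** For a fixed class of finite Littlestone dimension and a fixed $\alpha$, there is an $\alpha$-accurate, $(1,\delta_0)$-private learner that uses $\operatorname{polylog}(1/\delta_0)$ examples (Alon et al., 2022).
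- **(F5)** Every $\alpha$-accurate learner for a class of VC dimension $d\ge2$ needs $cd/\alpha^2$ examples when $\alpha\le c$ (Devroye et al., 1996, Chapter 14).

### A.1 Technical Lemmas

Let $D^{i\to z}$ be the dataset $D$ with its $i$-th example replaced by $z$. For a function $G$ of the dataset, let $\operatorname{Var}_iG$ be its variance over the $i$-th example, the others being fixed, and let
$$\operatorname{osc}G(D)=\sup_{i,z,z'}|G(D^{i\to z})-G(D^{i\to z'})| .$$

Let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function. It is concave on $[0,1]$, vanishes at $0$ and $1$, and has maximum $I(1/2)<1/2$. It satisfies $II''=-1$, and $I(u)\ge cu\sqrt{\log(1/u)}$ for $u\le1/2$.

The first lemma is due to Bobkov and Götze (1999). We include its short proof.

**Lemma A.1.** *If $G$ takes values in $[0,1]$, then*
$$I(\mathbf EG)\le\mathbf E\sqrt{I(G)^2+2\textstyle\sum_i\operatorname{Var}_iG}.$$
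*In particular, if one example has probability at least $1-\eta$ under $\mathcal D$, then*
$$I(\mathbf EG)\le\mathbf E\,I(G)+\sqrt{2n\eta}\;\mathbf E\operatorname{osc}G.\tag{1}$$

*Proof.* Let $n=1$ and $m=\mathbf EG\in(0,1)$. Concavity gives $I(m+r(u-m))\ge(1-r)I(m)$, so Taylor's formula yields
$$I(m)+I'(m)(u-m)-I(u)=(u-m)^2\int_0^1\frac{(1-r)\,dr}{I(m+r(u-m))}\le\frac{(u-m)^2}{I(m)} .$$
Thus $0\le I(m)-\mathbf EI(G)\le\operatorname{Var}G/I(m)$, and so $I(m)^2\le(\mathbf EI(G))^2+2\operatorname{Var}G$. Jensen's inequality for the Euclidean norm concludes this case.

For $n>1$, apply the case $n=1$ to $G_1=\mathbf E[G\mid Z_1]$. Set $A^2=I(G)^2+2\sum_{i\ge2}\operatorname{Var}_iG$ and $B^2=2\operatorname{Var}_1G$. By induction, $I(G_1)\le\mathbf E[A\mid Z_1]$. By convexity of the standard deviation, $\sqrt{2\operatorname{Var}G_1}\le\mathbf EB=\mathbf E[B\mid Z_1]$. Jensen's inequality then gives $I(\mathbf EG)\le\mathbf E\sqrt{A^2+B^2}$.

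Finally, centering $G$ at its value on the frequent example gives $\operatorname{Var}_iG\le\eta(\operatorname{osc}G)^2$, which implies (1). ∎

The next lemma contains the lower bounds of Sections 3 and 5.

**Lemma A.2.** *Consider an $(\varepsilon,\delta)$-private pair with $\delta\le\varepsilon/20$. For $t\in[0,1]$, let $\mathcal D_t$ draw an example $z_+$ with probability $\eta t$, an example $z_-$ with probability $\eta(1-t)$, and otherwise draw from a fixed distribution $\mathcal P$. Let $\mathcal E$ be a set of classifiers such that*
$$\mathbf P_0[h^{\rm priv}\in\mathcal E]+\mathbf P_1[h^{\rm priv}\notin\mathcal E]\le1/10,$$
*and let $\rho=\max_t\mathbf P_t[\mathbf 1_{\mathcal E}(h^{\rm priv})\ne\mathbf 1_{\mathcal E}(h)]$. Then $\rho\ge c/(\varepsilon n\eta)$. If $\mathcal P$ is a point mass, then also $\rho\ge\min(1/6,\,c/(\varepsilon\sqrt{n\eta}))$.*

*Proof.* Let $F(D)=\mathbf P[h^{\rm priv}\in\mathcal E\mid D]$ and $U=\min(F,1-F)$. Since $h$ is determined by $D$, we have $\mathbf E_tU\le\rho$ for all $t$.

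Let $G$ be $3F-1$ clipped to $[0,1]$. Then $G\le\frac32F$ and $1-G\le\frac32(1-F)$, so
$$\mathbf E_0G+(1-\mathbf E_1G)\le0.15 .$$

By privacy, $F$ changes by at most $e^\varepsilon-1+\delta\le2\varepsilon$ between neighboring datasets, so $\operatorname{osc}G\le6\varepsilon$. If $U(D)\le1/10$, then $G$ takes the same value at $D$ and at all its neighbors, because $e/10+\delta<1/3$. Hence $\operatorname{osc}G\le60\,\varepsilon U$.

Differentiating the product measure gives
$$\frac d{dt}\mathbf E_tG=\eta\sum_{i=1}^n\mathbf E_t\big[G(D^{i\to z_+})-G(D^{i\to z_-})\big]\le60\,n\eta\varepsilon\rho .$$
Integrating over $[0,1]$ proves the first claim.

For the second claim, assume $\rho\le1/6$ and choose $t$ with $\mathbf E_tG=1/2$, which exists by continuity. Since $I(G)=0$ unless $U>1/3$, Markov's inequality gives $\mathbf E_tI(G)\le3\rho I(1/2)\le I(1/2)/2$. Inequality (1) then yields $I(1/2)/2\le60\sqrt{2n\eta}\,\varepsilon\rho$. ∎

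We now extract a private, uniform and almost deterministic seed from the labels. Call a *code* a subgroup $\mathcal C$ of $\{-1,1\}^m$, under coordinatewise multiplication, whose distinct elements differ in at least $m/4$ coordinates. The two constant vectors form a code. Codes of size $2^\ell$ exist for every integer $\ell\le m/6$: by Hoeffding's inequality, a random linear map $\mathbb F_2^\ell\to\mathbb F_2^m$ fails to give one with probability at most $2^\ell e^{-m/8}<1$.

**Lemma A.3 (Private seed).** *Given $2m$ examples, let $W_i=(y_{2i}-y_{2i-1})/2$. Let $u^0$ maximize $\langle u,W\rangle$ over a code $\mathcal C$, with ties broken in a fixed order. Draw $u\in\mathcal C$ with probability proportional to $\exp(\varepsilon\langle u,W\rangle/2)$. Then $u$ is $(\varepsilon,0)$-private, its unconditional law is uniform on $\mathcal C$, and*
$$\mathbf P[u\ne u^0]\le\frac C\varepsilon\sqrt{\frac{\log|\mathcal C|}{m\,\pi(\mathcal D)}} .$$

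Pairing the labels is the trick of von Neumann (1951). The estimate uses the classical relation between the variance of a Gibbs measure and its response to a field.

*Proof.* Privacy follows from (F1). The $W_i$ are independent and symmetric, so multiplying $W$ coordinatewise by an element of $\mathcal C$ preserves its law. The law of $u$ is therefore invariant under the group $\mathcal C$, hence uniform.

Let $\beta=\varepsilon/2$, $r=\mathbf P[W_i\ne0]\ge\pi(\mathcal D)$, and $\mu_i=\mathbf E[u_i\mid W]$. We have $\mu_i=\tanh(a_i+\beta W_i)$, where $a_i\in[-\infty,\infty]$ depends only on the other coordinates of $W$. Since $\log(1-\tanh^2)$ is $2$-Lipschitz and $\beta\le1/2$,
$$\mathbf E[W_i\mu_i]=\frac r2\,\mathbf E[\tanh(a_i+\beta)-\tanh(a_i-\beta)]\ge r\beta e^{-2}\,\mathbf E[1-\mu_i^2].$$

Given its support, $W$ consists of independent uniform signs. The sub-Gaussian maximal inequality and Jensen's inequality thus give
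$$\sum_i\mathbf E[W_i\mu_i]\le\mathbf E\max_{v\in\mathcal C}\langle v,W\rangle\le\sqrt{2mr\log|\mathcal C|}.$$

Let $u'$ be a second, conditionally independent draw given $W$. Then $\mathbf P[u_i\ne u_i'\mid W]=(1-\mu_i^2)/2$, so the distance of the code gives
$$\frac m4\,\mathbf P[u\ne u']\le\frac12\sum_i\mathbf E[1-\mu_i^2].$$
Finally, $u^0$ is the most likely value of $u$ given $W$, so $\mathbf P[u\ne u^0]\le\mathbf P[u\ne u']$. Combining the three displays proves the lemma. ∎

Lemma A.3 is useless when one label is very rare. In that case, however, a constant classifier is accurate.

**Lemma A.4 (Rare labels).** *Let $\alpha\le1/4$ and $n_1\ge C(\alpha^{-2}+\alpha^{-1}\varepsilon^{-2})$. Suppose that a pair is $\alpha'$-accurate and has disagreement $\rho$ on all distributions with $\pi(\mathcal D)\ge\alpha/2$. Let $N$ count the positive labels at $n_1$ fixed positions of the dataset, and let $\tilde N$ be $N$ plus Laplace noise of scale $1/\varepsilon$.*

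*Modify the private mechanism so that it returns the constant $-1$ if $\tilde N<\alpha n_1$, and the constant $1$ if $\tilde N>(1-\alpha)n_1$. Modify the non-private mechanism in the same way, using $N$. On all distributions, the new pair is $(\alpha'+3\alpha)$-accurate and has disagreement $\rho+C/(\varepsilon\sqrt{\alpha n_1})$. The same holds with $\mathbf P[h^{\rm priv}\ne h]$ in place of the disagreement.*

*Proof.* By Stirling's formula, every binomial law satisfies $\mathbf P[N=j]\le C/\sqrt{\min(j,n_1-j)}$. So $N$ is within distance $t$ of one of the two cut-offs with probability at most $C(1+t)/\sqrt{\alpha n_1}$. (For $t>\alpha n_1/2$ this bound is trivial.) Taking $t=|\tilde N-N|$, which is independent of $N$, the two mechanisms choose different branches with probability at most $C/(\varepsilon\sqrt{\alpha n_1})$.

Suppose that $\pi(\mathcal D)<\alpha/2$. By Chebyshev's inequality, the non-private mechanism keeps its original output with probability at most $2/(\alpha n_1)$. The private one does so with probability at most $2/(\alpha n_1)+8/(\varepsilon\alpha n_1)^2\le\alpha$. The disagreement bound follows, whether or not $\pi(\mathcal D)\ge\alpha/2$.

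When the private mechanism returns a constant, its error is at most $\alpha+|\tilde N/n_1-\mathbf P[Y=1]|$, which has expectation at most $2\alpha$. The original output contributes at most $\inf_{\mathcal H}\operatorname{err}+\alpha'$ to the expected error if $\pi(\mathcal D)\ge\alpha/2$, and at most $\alpha$ otherwise. ∎

The last lemma is used in Section 6.

**Lemma A.5 (Triangle wave).** *Let $N$ be the number of positive labels in $D$, and let $w\le\sqrt{n\pi(\mathcal D)}$. If $f$ changes by at most $1/(2w)$ between neighboring datasets, then for all $t\ge0$,*
$$\mathbf P[|f(D)-T_w(N)|\le t]\le C(t+1/w).$$

*Proof.* For each position, draw one positive and one negative example from the class-conditional laws. Draw also a uniform ordering of the positions. Let $D^{(j)}$ use the positive example at the first $j$ positions in this ordering, and the negative example elsewhere. If $N$ is an independent binomial variable, then $D^{(N)}$ has law $\mathcal D^n$.

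Condition on the chain $(D^{(j)})_j$. On each block $\{iw,\dots,(i+1)w-1\}$, the sequence $f(D^{(j)})-T_w(j)$ is monotone with steps of size at least $1/(2w)$. So at most $4tw+1$ of its terms lie in $[-t,t]$.

The binomial mass function is unimodal, with maximum $q^*\le C/\sqrt{n\pi(\mathcal D)}\le C/w$. Its maximum on a block is at most its average plus its variation on that block. These maxima therefore sum to at most $1/w+2q^*$, and the probability is at most $(4tw+1)(1/w+2q^*)$. ∎

### A.2 Proof of Theorem 3.1

The first term is (F5).

For the second term, we use the standard hard instance, as in the lower bounds for private prediction of Dwork and Feldman (2018). Let $x_0,\dots,x_{d-1}$ be shattered by $\mathcal H$, and fix the sensitive attribute. For $b\in\{-1,1\}^{d-1}$, put mass $1-20\alpha$ on $(x_0,1)$ and mass $\eta=20\alpha/(d-1)$ on each $(x_j,b_j)$.

Some classifier in $\mathcal H$ has zero error, so the average over $j$ of $\mathbf P_b[h^{\rm priv}(x_j)\ne b_j]$ is at most $1/20$. Averaging over $b$, we find an index $j$ and values of the other coordinates for which the two error probabilities at $x_j$, for $b_j=1$ and $b_j=-1$, sum to at most $1/10$. The first claim of Lemma A.2, with $z_\pm=(x_j,\pm1)$ and $\mathcal E=\{g:g(x_j)=1\}$, gives $n\ge c(d-1)/(\alpha\rho\varepsilon)$.

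For the third term, use the same construction with only $x_0$ and $x_1$. Then $\mathcal P$ is a point mass and $\eta=20\alpha$. Since $\rho<1/6$, the second claim of Lemma A.2 gives $n\ge c/(\alpha\rho^2\varepsilon^2)$. ∎

### A.3 Proof of Theorem 3.2

We split the data into three parts: a training set $D_0$ of size $n_0$, a set of $2m$ examples for the threshold, and a set of $n_1$ examples for Lemma A.4. Both $m$ and $n_1$ equal $\lceil C(\alpha^{-2}+(\alpha\rho^2\varepsilon^2)^{-1})\rceil$. We first assume $\pi(\mathcal D)\ge\alpha/2$.

**The threshold.** Divide the second part into disjoint blocks, where block $b\ge1$ contains $m_b=\lfloor m2^{-b}\rfloor$ pairs of examples. If $m_b\ge1$, apply Lemma A.3 to block $b$ with the code of constant vectors. This gives a private bit $B_b\in\{0,1\}$ and a non-private bit $B_b^0$. If $m_b=0$, let $B_b$ be a fair coin and $B_b^0=0$. In both cases,
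$$\mathbf P[B_b\ne B_b^0]\le\frac{C\,2^{b/2}}{\varepsilon\sqrt{\alpha m}},$$
the bound being trivial when $m_b=0$. Set $\tau=\sum_b2^{-b}B_b$ and $\tau^0=\sum_b2^{-b}B_b^0$. The bits $B_b$ are independent and fair, so $\tau$ is uniform on $[0,1]$.

**The classifiers.** Run $\mathcal B$ independently $k$ times on $D_0$. Let $\hat f(x)$ be the fraction of runs that accept $x$, and let $\bar f(x)=\mathbf E[\hat f(x)\mid D_0]$. Define
$$h^{\rm priv}(x)=1\iff\tau\le\hat f(x),\qquad h(x)=1\iff\tau^0\le\bar f(x).$$
The classifier $h$ is a deterministic function of the data.

**Accuracy.** Since $\tau$ is uniform and independent of $\hat f$, we have $\mathbf P[h^{\rm priv}(x)=1]=\mathbf E\bar f(x)$. So $h^{\rm priv}$ has the same expected error as $\mathcal B$.

**Disagreement.** The comparisons $\tau\le\hat f(x)$ and $\tau\le\bar f(x)$ differ with probability
$$\mathbf E|\hat f(x)-\bar f(x)|\le\frac1{2\sqrt k}\le\frac\rho2 .$$

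Suppose now that the comparisons $\tau\le\bar f(x)$ and $\tau^0\le\bar f(x)$ differ, and let $b$ be the first index with $B_b\ne B_b^0$. Then $\bar f(x)$ lies in the closed dyadic interval determined by $B_1,\dots,B_{b-1}$. At most two of these $2^{b-1}$ equally likely intervals contain $\bar f(x)$, and this event is independent of block $b$. The total probability is therefore at most
$$\sum_{b\ge1}2^{2-b}\,\frac{C\,2^{b/2}}{\varepsilon\sqrt{\alpha m}}\le\frac\rho4 .$$

Applying Lemma A.4 to the third part gives, on all distributions, a $4\alpha$-accurate pair with disagreement $\rho$.

**Privacy.** By (F2) with $\delta'=\delta/2$, the $k$ runs are $(\varepsilon',\delta)$-private with $\varepsilon'\le\varepsilon^2/32+\sqrt2\,\varepsilon/4\le\varepsilon$. Each bit $B_b$ and the count $\tilde N$ are $(\varepsilon,0)$-private. Every example is used in at most one of these computations, so the pair is $(\varepsilon,\delta)$-private. ∎

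### A.4 Proof of Corollary 3.3

Let $\varepsilon_0=\varepsilon/(4\kappa\sqrt k)$, and apply Theorem 3.2 with $\alpha/4$ in place of $\alpha$.

For the first claim, take for $\mathcal B$ the learner of (F1) with privacy parameter $\varepsilon_0$.

For the second claim, (F4) gives a $(1,\delta/(2k))$-private learner that uses $m=\operatorname{polylog}(1/\rho)$ examples. Let $\mathcal B$ run it on a random subsample of a dataset of size $n_0=\lceil2m/\varepsilon_0\rceil$. By (F3), $\mathcal B$ has the required privacy, and $n_0=o(\rho^{-2})$ as $\rho\to0$. The lower bound is Theorem 3.1. ∎

### A.5 Proof of Theorem 4.1

Let $\eta=128\alpha\le1/2$. For $t\in[1/8,1/4]^p$, let $\gamma\in\{-1,0,1\}^p$ have independent coordinates with $\mathbf P[\gamma_j=1]=\mathbf P[\gamma_j=-1]=t_j$. Let $Q_t$ be the law of $2p\gamma$.

The distribution $\mathcal D_t$ draws the positive example $\mathbf 1=(1,\dots,1)$ with probability $1-\eta$, and otherwise a negative example from $Q_t$. The sensitive attribute is fixed. Write $d_t(g,g')=Q_t[g\ne g']$. The stumps satisfy $\operatorname{err}(g_j)=\eta t_j$, and $d_t(g_i,g_j)\ge3/16$ for $i\ne j$.

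**Step 1: accurate linear classifiers are close to stumps.** This step is a simple dictatorship test, in the spirit of Feldman et al. (2012). We claim that for every linear $g$ there is an index $j$ such that
$$\operatorname{err}(g)\ge\eta\big(t_j+d_t(g,g_j)/4\big).\tag{2}$$

The right-hand side is always at most $\eta/2$. So (2) holds if $g$ rejects $\mathbf 1$. It also holds if the offset $b$ of $g$ is non-positive, since then $Q_t[g=1]\ge1/2$ by symmetry.

Otherwise, let $\theta_j$ be the largest weight. Then $0<b\le\theta^\top\mathbf 1\le p\theta_j$, so $g$ accepts $2p\gamma$ whenever $\theta^\top\gamma\ge\theta_j/2$. The variable $R=\sum_{i\ne j}\theta_i\gamma_i$ is symmetric and independent of $\gamma_j$. With $a=\mathbf P[R>\theta_j/2]$, we get
$$A:=Q_t[g=1,\,g_j=-1]\ge\mathbf P[\gamma_j=0]\,a\ge\frac a2,\qquad B:=Q_t[g=-1,\,g_j=1]\le t_j\,a\le\frac a4 .$$
Hence $B\le A/2$, and
$$Q_t[g=1]-t_j=A-B\ge\frac{A+B}3=\frac{d_t(g,g_j)}3 .$$
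This proves (2).

**Step 2: a distribution on which the learner hesitates.** Let $\phi_j(g)=(1-16\,d_t(g,g_j))_+$. For any classifier $g$, at most one $\phi_j(g)$ is non-zero. So the numbers $q_j(t)=\mathbf E_t\phi_j(h^{\rm priv})$ sum to at most one. They are continuous in $t$, since there are finitely many datasets and classifiers.

By Brouwer's theorem, there is a $t$ such that, for all $j$,
$$t_j=\frac18+\frac18\min\big(1,(p\,q_j(t)-1)_+\big).$$
Fix this $t$, and let $J=\{j:q_j\le2/p\}$. Every $j\notin J$ has $t_j=1/4$. Some index has $q_j\le1/p$, hence $t_j=1/8$, so the best stump has error $\eta/8$.

For every linear $g$, we have
$$1-\sum_{j\in J}\phi_j(g)\le64\left(\frac{\operatorname{err}(g)}\eta-\frac18\right).$$
Indeed, let $j$ be given by (2). If $j\notin J$, the right-hand side is at least $8$. If $j\in J$, the left-hand side is at most $16\,d_t(g,g_j)$, and (2) concludes. Taking expectations and using accuracy,
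$$\sum_{j\in J}q_j\ge1-\frac{64\alpha}\eta=\frac12 .$$

**Step 3: isoperimetry.** Let $V(D)=\mathbf E[d_t(h^{\rm priv},h)\mid D]$. The quantity to bound from below is $\bar\rho=\mathbf EV$, and we may assume $\bar\rho\le1/512$. Define
$$F_j=\mathbf E[\phi_j(h^{\rm priv})\mid D],\qquad V_j=\mathbf E\big[|\phi_j(h^{\rm priv})-\phi_j(h)|\;\big|\;D\big],\qquad G_j=(F_j-1/4)_+ .$$
Each $\phi_j$ is $16$-Lipschitz for $d_t$, and at most two indices contribute for any two classifiers. Hence $\sum_jV_j\le32V$. We now estimate the three terms of (1), summed over $j\in J$.

*The left-hand side.* We have $|F_j-\phi_j(h)|\le V_j$, and at most one $\phi_j(h)$ is non-zero. Therefore
$$\sum_{j\in J}G_j\ge\sum_{j\in J}\phi_j(h)-\frac14-32V\ge\sum_{j\in J}F_j-\frac14-64V .$$
So $\sum_{j\in J}\mathbf EG_j\ge1/8$, while each term of this sum is at most $2/p$. It follows that $\sum_{j\in J}I(\mathbf EG_j)\ge c\sqrt{\log p}$.

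*The first term on the right.* Since $\sum_jF_j\le1$, at most three of the $G_j$ are non-zero. Hence $\sum_jI(G_j)\le2$.

*The oscillation.* Fix $D$, and apply privacy to the positive and negative parts of $\phi_j(\cdot)-\phi_j(\mathcal M(D))$. For every neighbor $D'$, this gives
$$|F_j(D')-F_j(D)|\le(e^\varepsilon-1)V_j(D)+2\delta .$$
Thus $\operatorname{osc}G_j\le4\varepsilon V_j+4\delta$. Moreover, $\operatorname{osc}G_j(D)=0$ when $F_j(D)<1/20$, because $e/20+\delta<1/4$. At most twenty indices remain, so $\sum_j\operatorname{osc}G_j\le128\,\varepsilon V+80\,\delta$.

Summing (1) over $j\in J$ and using $\sqrt{2n\eta}\,\delta\le1$, we obtain
$$c\sqrt{\log p}\le82+128\sqrt{2n\eta}\;\varepsilon\bar\rho .$$
For $p\ge C$, this is the claimed bound. ∎

### A.6 Proof of Theorem 4.2

We prove the result with accuracy $6\alpha$, and rescale $\alpha$ at the end. Split the data into three parts of size $n_0=\lfloor n/3\rfloor$, and let $D_0$ be the first. Let $\Lambda=1+\log|\mathcal H|$, $\beta=\Lambda/(\alpha n_0)$ and $\lambda=\varepsilon/(2\beta)$. The assumption on $n$ gives $\lambda\ge10/\rho$.

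**A pair with a long shared seed.** As in Kalai and Vempala (2005), let $\omega=(\omega_g)_{g\in\mathcal H}$ be independent standard exponential variables. Let $e(g)$ be the number of mistakes of $g$ on $D_0$, and let $S_\omega(g)=\omega_g-\beta e(g)$. The non-private mechanism returns a maximizer $h$ of $S_\omega$. The private one samples $g$ with probability proportional to $e^{\lambda S_\omega(g)}$, which is $(\varepsilon,0)$-private for each fixed $\omega$ by (F1).

Fix $D_0$. For every real $a$ and every $t\ge0$, we have $\mathbf P[\omega_g>a-t]\le e^t\,\mathbf P[\omega_g>a]$. Conditioning on the other coordinates of $\omega$, the probability that $S_\omega(g)$ is within $t$ of the maximum is at most $e^t\,\mathbf P[g=h]$. Summing over $g$, the expected number of classifiers $g\ne h$ within $t$ of the maximum is at most $e^t-1$. Hence
$$\mathbf P[h^{\rm priv}\ne h]\le\mathbf E\sum_{g\ne h}e^{-\lambda(S_\omega(h)-S_\omega(g))}\le\int_0^\infty\lambda e^{-\lambda t}(e^t-1)\,dt=\frac1{\lambda-1}.\tag{3}$$

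The expected score of $h^{\rm priv}$ is within $\log|\mathcal H|/\lambda$ of the maximum, and $\mathbf E\max_g\omega_g\le\Lambda$. Therefore
$$\mathbf E\,\frac{e(h^{\rm priv})-\min_ge(g)}{n_0}\le\frac{2\Lambda}{\beta n_0}=2\alpha.\tag{4}$$

**Shortening the seed.** We follow Newman (1991). Let $M$ be the smallest power of two that is at least $n^3\log(4|\mathcal X|)$, and draw $M$ independent seeds. The left-hand sides of (3) and (4) are expectations of $[0,1]$-valued functions of $\omega$. By Hoeffding's inequality, the average of either function over the $M$ seeds exceeds its expectation by $1/n$ with probability at most $e^{-2M/n^2}$.

The mechanisms ignore the sensitive attribute, so there are at most $(2|\mathcal X|)^{n}$ datasets to consider. By a union bound, some fixed list of $M$ seeds satisfies (3) and (4) on average, up to $1/n$, for all $D_0$ simultaneously.

**Extracting the seed.** Assume $\pi(\mathcal D)\ge\alpha/2$. Index the list by a code of length $m=\lfloor n_0/2\rfloor$, which exists because $\log_2M\le m/6$. Apply Lemma A.3 to the second part of the data. The private mechanism uses the seed indexed by $u$, and the non-private one the seed indexed by $u^0$. Since $u$ is uniform and independent of $D_0$,
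$$\mathbf P[h^{\rm priv}\ne h]\le\frac1{\lambda-1}+\frac1n+\frac C\varepsilon\sqrt{\frac{\log M}{\alpha n}}\le\frac\rho2 .$$
By (4) and uniform convergence over a finite class, the expected excess error is at most $2\alpha+1/n+C\sqrt{\Lambda/n}\le3\alpha$.

Lemma A.4, applied to the third part, gives accuracy $6\alpha$ and $\mathbf P[h^{\rm priv}\ne h]\le\rho$ on all distributions. The outputs remain in $\mathcal H$. Each example enters at most one of three steps, and each step is $(\varepsilon,0)$-private given the outputs of the previous ones. The pair is therefore $(\varepsilon,0)$-private. ∎

### A.7 Proof of Theorem 5.1

The accuracies of $h^{\rm priv}$ and $h$ on a subgroup differ by at most the fraction of that subgroup on which they disagree. By Fubini's theorem, this fraction has expectation at most $\rho$. The first claim follows from the triangle inequality.

For the second claim, let $x_0,x_1$ be shattered and let $\eta=20\alpha\le1/2$. Apply Lemma A.2 with $\mathcal P$ the point mass at $(x_0,0,1)$ and with $z_\pm=(x_1,1,\pm1)$. Under each $\mathcal D_t$,
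$$\Gamma(g)=\frac{g(x_1)-g(x_0)}2\in\{-1,0,1\}.$$
Take $\mathcal E=\{g:\Gamma(g)=0\}$. Classifiers in $\mathcal E$ have error at least $\eta$ under $\mathcal D_0$, and classifiers outside $\mathcal E$ have error at least $\eta$ under $\mathcal D_1$. The best error in the class is zero in both cases. The two probabilities in Lemma A.2 thus sum to at most $2\alpha/\eta=1/10$, and its second claim concludes the proof. ∎

### A.8 Proof of Proposition 6.1

Privacy follows by composing the releases of $\theta+\sigma\xi$ and $N+L$.

The function $f(D)=\theta(D)^\top x/a$ changes by at most $\Delta/a\le1/(2w)$ between neighboring datasets. The two predictions can differ only if
$$|f(D)-T_w(N)|\le\sigma|\xi^\top x|/a+|L|/w .$$
The right-hand side is independent of $D$ and has expectation at most $\sigma/a+2/(\varepsilon w)$. Lemma A.5 concludes the proof. ∎

### A.9 Proof of Proposition 6.2

Let $k=\lceil n^{3/2}\rceil$ and $w=\lfloor\alpha^{3/2}\sqrt n\rfloor$. By (F4), there is an $\alpha$-accurate, $(1,\delta/(2k))$-private learner $\mathcal B$ that uses $m=\operatorname{polylog}(n)$ examples. Run it on $k$ independent, uniformly drawn ordered subsamples of $D$ of size $m$. Let $\hat f(x)$ be the fraction of runs that accept $x$, and let $\bar f(x)=\mathbf E[\hat f(x)\mid D]$. Define
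$$h^{\rm priv}(x)=1\iff T_w(N+L)\le\hat f(x),\qquad h(x)=1\iff T_w(N)\le\bar f(x).$$
Both mechanisms are permutation-invariant. Since $\sqrt k\,m/n\to0$, facts (F2) and (F3) show that the runs are $(\varepsilon/2,\delta)$-private for large $n$. The pair is thus $(\varepsilon,\delta)$-private.

Assume first that $\pi(\mathcal D)\ge\alpha/2$. All the limits below are uniform in $x$ and $\mathcal D$.

**Disagreement.** The function $\bar f(x)$ changes by at most $m/n\le1/(2w)$ between neighboring datasets. By Hoeffding's inequality, $|\hat f(x)-\bar f(x)|\le1/w$ except with probability $2e^{-2k/w^2}=o(1/w)$. Lemma A.5 with $t=(1+|L|)/w$ then bounds the disagreement by $C/(\varepsilon w)$.

**Accuracy.** By the Efron–Stein inequality, $\operatorname{Var}\hat f(x)\le m^2/n+1/k\to0$. So $|\hat f(x)-\mathbf E\bar f(x)|+|L|/w\le\alpha$ with probability $1-o(1)$.

By unimodality, the probabilities of any two residues of $N$ modulo $2w$ differ by at most $C/\sqrt{\alpha n}$. The distribution function of $T_w(N)$ is therefore within $C(w/\sqrt{\alpha n}+1/w)\le C\alpha$ of the uniform one. For large $n$, it follows that
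$$\big|\mathbf P[h^{\rm priv}(x)=1]-\mathbf E\bar f(x)\big|\le C\alpha .$$
Since $\mathbf E\bar f(x)$ is the probability that $\mathcal B$ accepts $x$ when trained on a fresh sample, the pair is $C\alpha$-accurate.

Finally, apply Lemma A.4 to the whole dataset, with $\varepsilon/2$ in place of $\varepsilon$ and $\tilde N=N+L$. This reuses the released count, so it costs no further privacy, and it preserves permutation invariance. Rescaling $\alpha$ completes the proof. ∎
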